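# Which Weighting Networks Make Incomplete Multi-view Clustering Safe: Theorem and Algorithm

Claude

*Autonomous unpublished manuscript*

## Abstract

Imputed views can degrade a multi-view clustering model. Tang & Liu (2022) guard against this with a weighting network $g$ trained by bi-level optimization, and prove that the exact optimum is safe. Their algorithm, however, takes one gradient step per level and re-imputes the data as it runs. We determine which weighting networks make this process safe. Call a solution $V$ of $\langle\nabla V,\nabla g\rangle=g$ a *potential*. In the small-step limit, the harm that imputed samples can cause is bounded if and only if the network has a potential that is bounded below, and we compute the worst-case harm exactly. Without a potential, some fixed set of samples and losses keeps the model on a cycle of arbitrarily high risk. For ReLU networks, only power and exponential output activations exclude harmful fixed points, and six samples can trap the usual sigmoid output. One extra scalar parameter repairs any network. The repaired algorithm keeps the $\mathcal O(1/\sqrt T)$ rate of nonconvex stochastic gradient descent under adversarial imputations, and it solves the bi-level problem globally for fixed convex losses.

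## 1. Introduction

An object is often recorded in several views, such as the image and the sound of a video, and some views are often lost. Many methods for incomplete multi-view clustering fill in the lost views while they cluster (Liu et al., 2020; Lin et al., 2021). A wrong imputation can then leave the model worse than one that ignores the incomplete samples.

The DSIMVC method of Tang & Liu (2022) addresses this with a network that weights the imputed samples. In its bi-level problem, the risk on complete data is both the upper-level objective and a term of the lower-level objective. Their safety proof compares the optimal weights with zero weights, so it applies to any network that can output zero. It does not cover the algorithm, which alternates single gradient steps on changing imputations. Two questions remain: (i) which weighting networks make the training process itself safe, and (ii) is the network used in practice one of them?

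We answer both. Because the complete-data risk appears at both levels, the process can obey an energy identity, and one linear differential equation in the network decides whether it does. If the equation has a solution that is bounded below, the imputed samples can do only a finite total amount of harm. If it has no solution, they can do permanent harm of any size. The sigmoid network of DSIMVC is unsafe: started from the best complete-data model, the algorithm can converge to a worse one, even under the spectral contrastive loss with nearest-neighbor imputation. Multiplying the network by a learned gain removes the failure, and consistent imputations are still used.

## 2. Related Work

Two lines of research bear on our results.

**Bi-level reweighting and auxiliary losses.** One-step reweighting was proposed by Ren et al. (2018). Shu et al. (2019) added a weighting network, and Guo et al. (2020) applied it to safe semi-supervised learning. The convergence theorem of Tang & Liu (2022), which follows Shu et al., bounds the one-step hypergradient. That quantity is proportional to the inner step size, and it vanishes at the harmful fixed points constructed below. Ji et al. (2022) show that one-step differentiation has a non-vanishing error on general bi-level problems. Ivanova & Ablin (2023) and Du et al. (2026) show that normalized weights become concentrated, and arXiv:2510.12209 analyzes per-sample weights under label noise. Lin et al. (2019) learn one weight per auxiliary task from gradient alignment. Du et al. (2018b) gate an auxiliary gradient by cosine similarity and prove convergence with exact gradients, while Hsieh et al. (2024) use projections and moving averages. Chu et al. (2025) analyze one-step hypergradients for step sizes through online learning. Our work differs in two respects. First, it gives a necessary and sufficient condition on the weighting architecture. Second, its guarantees allow a nonlinear network, noisy gradients and an adversarially changing lower level at the same time.

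**Energy methods.** Adding a squared gain to an error to form a Lyapunov function is classical in adaptive control (Parks, 1966). Our potential is a storage function in the sense of Willems (1972), and Lemma A.1 is the familiar link between storage functions and work around loops (Hill & Moylan, 1980). That theory treats inputs as free. Here they must be generated by the gradients of fixed losses, which is the main step of our converse. Conservation laws of neural networks solve the homogeneous equation $\langle\nabla V,\nabla g\rangle=0$ (Du et al., 2018a; Marcotte et al., 2023), and an affine condition on the activation also arises in their classification (arXiv:2612.50600). To our knowledge, the inhomogeneous equation has not been connected to safety before.

## 3. Methodology

We define safety for a weighting network, describe the repair, and then state the theorems.

### 3.1. Notation and Definition

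Let $\mathcal L(w)$ be the clustering risk on complete data, assumed bounded below. The imputed samples $\tilde x_1,\dots,\tilde x_n\in\mathcal X$ have losses $\ell_i(w)$. All losses have locally Lipschitz gradients, and a choice of these objects is an *instance*. The weighting network is $g(x;\phi)\ge0$. We write $g_i(\phi)=g(\tilde x_i;\phi)$, and gradients of $g$ are taken in $\phi$. DSIMVC poses the problem

$$\min_{\phi,w}\mathcal L(w)\quad\text{s.t.}\quad w\in\operatorname{argmin}F_\phi,\qquad F_\phi=\mathcal L+\frac1n\sum_{i}g_i(\phi)\ell_i. \tag{1}$$

With step sizes $\eta$ and $\kappa$ (their $\eta_w$ and $\eta_\phi$), it iterates

$$\hat w^t(\phi)=w^t-\eta\nabla F_\phi(w^t),\qquad \phi^{t+1}=\phi^t-\kappa\nabla_\phi\mathcal L(\hat w^t(\phi^t)),\qquad w^{t+1}=\hat w^t(\phi^{t+1}). \tag{2}$$

The imputations are *fixed* if the pairs $(\tilde x_i,\ell_i)$ never change. They are *arbitrary* if they may be chosen anew at each step with knowledge of the past. The flow associated with (2) as $\eta\to0$ is

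$$\dot w=-\nabla\mathcal L-\frac1n\sum_ig_i\nabla\ell_i,\qquad \dot\phi=\frac\kappa n\sum_i\langle\nabla\mathcal L,\nabla\ell_i\rangle\nabla g_i, \tag{3}$$

where arbitrary imputations are piecewise constant in time.

**Definition 3.1** (Safe Weighting Network). Let $\mathrm{Harm}(\phi^0)$ be the supremum of $\mathcal L(w(T))-\mathcal L(w(0))$ over all instances, imputations, times $T\ge0$ and solutions of (3) with $\phi(0)=\phi^0$. The network is *safe* from $\phi^0$ if $\mathrm{Harm}(\phi^0)<\infty$. A *harmful cycle* is a periodic, possibly constant, solution on which $\nabla\mathcal L$ is not identically zero.

For smooth $g$, let $\mathcal R$ be the set of parameters reachable from $\phi^0$ by following finitely many of the vector fields $\nabla g(x;\cdot)$, forward or backward. It is an immersed submanifold (Sussmann, 1973).

**Definition 3.2** (Potential). A potential is a smooth function $V:\mathcal R\to\mathbb R$ such that

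$$\langle\nabla V(\phi),\nabla g(x;\phi)\rangle=g(x;\phi)\qquad\text{for all }x\in\mathcal X,\ \phi\in\mathcal R. \tag{4}$$

A potential is unique up to a constant. Any smooth solution of (4) on the whole parameter space restricts to one.

### 3.2. Safe Weighting with a Learned Gain

Given any network $g_0(x;\theta)\ge0$, we add a scalar $s$ and set

$$g(x;\phi)=s^2g_0(x;\theta),\qquad\phi=(s,\theta). \tag{5}$$

Then $V=s^2/4$ solves (4). Along (3), whenever the imputed samples push the risk up, $V/\kappa$ falls by the same amount. Since $V\ge0$, their net push is bounded. Algorithm 1 also projects onto a closed convex set $\Phi=[-1,1]\times\Theta$ to keep the weights bounded.

**Algorithm 1** DSIMVC with a Learned Gain

> **Input:** incomplete multi-view data, step sizes $\eta,\kappa$, number of iterations $T$.
> Pretrain $w$ on the complete data. Initialize $\theta\in\Theta$ and $s\in(0,1]$.
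> **for** $t=0$ **to** $T-1$ **do**
>   Impute the missing views by any rule, then draw a complete mini-batch.
>   Update $(s,\theta)$ by (2) with the weights (5), and project onto $\Phi$.
>   Update $w$ by (2).
> **end for**
> **Output:** the cluster assignments of the model $w^T$.

### 3.3. Theoretical Analysis

Our main theorem shows that a potential is the only possible source of safety. All proofs are in Appendix A.

**Theorem 3.3.** *Let $g(x;\cdot)$ be $C^\infty$ for every $x$, and fix $\phi^0$ and $\kappa>0$.*

*(i) If a potential $V$ exists, then under arbitrary imputations every solution of (3) from $\phi^0$ satisfies*

$$\mathcal L(w(T))+\frac{V(\phi(T))}\kappa+\int_0^T\|\nabla\mathcal L\|^2dt=\mathcal L(w(0))+\frac{V(\phi^0)}\kappa. \tag{6}$$

*No harmful cycle passes through $\phi^0$, and*

$$\mathrm{Harm}(\phi^0)=\frac{V(\phi^0)-\inf_{\mathcal R}V}{\kappa}.$$

*(ii) If no potential exists, then $\mathrm{Harm}(\phi^0)=\infty$. Moreover, let $\mathcal L(w)=\frac12\|w\|^2$ on $\mathbb R^2$. For every $M>0$ there are fixed imputations, with smooth compactly supported losses, and a harmful cycle through $\phi^0$ on which $\mathcal L\ge M$ at all times.*

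*In both cases, allowing only fixed imputations does not change $\mathrm{Harm}(\phi^0)$.*

A network is therefore safe exactly when it has a potential that is bounded below. Definition 3.1 asks only for bounded risk, but by (6) it forces

$$\int_0^T\|\nabla\mathcal L\|^2dt\le\mathcal L(w(0))-\inf\mathcal L+\mathrm{Harm}(\phi^0)\qquad\text{for all }T.$$

The integral comes from the copy of $\mathcal L$ in the lower level. In ordinary validation-based reweighting that copy is absent, and $\mathcal L+V/\kappa$ would only be conserved.

**Corollary 3.4.** *Let $g=\sigma(h(x;\phi))$, where $\sigma$ is the sigmoid, the softplus or the exponential and $h$ is smooth in $\phi$. If $\|\nabla h(x;\phi)\|\le C(1+\|\phi\|)$ for some input $x$ and all $\phi$, then $g$ is not safe from any $\phi^0$.*

We next study the discrete iteration, with strongly convex losses. Let $g=\sigma(h(x;\phi))$, where $h=\mathbf a^\top\psi(x)+b$ is a ReLU network on a Euclidean input space. It may have any width and depth, $\psi$ is its last hidden layer, and all layers are trained. At kinks, $\nabla$ denotes the output of backpropagation. Call $\bar\phi$ *regular at* $x_0$ if no hidden pre-activation vanishes there and $\nabla_xh(x_0;\bar\phi)\ne0$. With one hidden layer, as in DSIMVC, almost every $\bar\phi$ is regular at some input.

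**Theorem 3.5.** *Let $\bar\phi$ be regular at $x_0$, let $z_0=h(x_0;\bar\phi)$, and let $M>0$.*

*(i) If $\sigma(z)=(\mu+\nu z)\sigma'(z)$ for all $z$, then $V=\mu b+\frac\nu2(\|\mathbf a\|^2+b^2)$ solves (4) everywhere, and every fixed point of (2) has $\nabla\mathcal L=0$.*

*(ii) Suppose that $\sigma$ is $C^1$, $\sigma'(z_0)\ne0$, and $\sigma/\sigma'$ is affine on no neighborhood of $z_0$. Then some instance with three fixed samples and strongly convex quadratic losses has a fixed point $(w_*,\bar\phi)$ of (2) with $\mathcal L(w_*)=\min\mathcal L+M$.*

*(iii) If $\sigma$ is the sigmoid, there are such an instance with six samples, a neighborhood $\mathcal U$ of $\bar\phi$, and $\eta_0,\kappa_0>0$ with the following property. For all $0<\eta\le\eta_0$ and $0<\kappa\le\kappa_0$, the iteration (2) from $w^0=\operatorname{argmin}\mathcal L$ and any $\phi^0\in\mathcal U$ satisfies $\mathcal L(w^t)\to\min\mathcal L+M$.*

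On an interval, $\sigma/\sigma'$ is affine only for exponentials and shifted powers. All other output activations thus admit harmful fixed points, however large the network is. Part (iii) includes the pretraining used by DSIMVC, and its limit violates empirical safety as defined by Tang & Liu (2022).

For the positive results, the update of $\phi$ in (2) is followed by the projection $\Pi$ onto a closed convex set $\Phi\ni\phi^0$.

**Assumption 3.6.** A function $V\ge0$ with 1-Lipschitz gradient solves (4) on $\Phi$ and satisfies $V\circ\Pi\le V$. On $\Phi$, each $g(x;\cdot)$ is $B$-Lipschitz, with $g\le B$ and $\|\nabla g\|\le B$. At every iterate, $\frac1n\sum_i\|\nabla\ell_i(w^t)\|\le G$.

The conditions on $V$ hold for Algorithm 1. They also hold for the output activation $\max(z,0)$ when $\Phi$ is a ball centered at zero. Put

$$\Gamma=BG,\qquad\mathcal E_t=\mathcal L(w^t)-\inf\mathcal L+V(\phi^t)/\kappa.$$

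**Theorem 3.7.** *Let Assumption 3.6 hold, let $\mathcal L$ be $\beta$-smooth, and let the imputations be arbitrary.*

*(i) If $\mathcal L$ is convex, $\eta\le1/\beta$ and $16\kappa\eta\Gamma^2\le1$, then*

$$\mathcal E_{t+1}\le\mathcal E_t-\tfrac\eta2\|\nabla\mathcal L(w^t)\|^2.$$

*If $\mathcal L$ also has bounded sublevel sets, then $\mathcal L(w^t)\to\min\mathcal L$.*

*(ii) Let $\mathcal L$ be possibly nonconvex, and replace it throughout step $t$ by a $\beta$-smooth mini-batch loss $\mathcal L_t$. Suppose that, given the past and the current imputations, $\nabla\mathcal L_t(w^t)$ is unbiased with variance at most $\varsigma^2$. If $\beta'=3\beta+7\kappa\Gamma^2$ and $\eta\le1/(2\beta')$, then*

$$\frac1T\sum_{t<T}\mathbb E\|\nabla\mathcal L(w^t)\|^2\le\frac{2\mathcal E_0}{\eta T}+2\beta'\eta(\varsigma^2+\Gamma^2).$$

Taking $\eta\asymp T^{-1/2}$ in (ii) gives the $\mathcal O(1/\sqrt T)$ rate of stochastic gradient descent on complete data alone (Ghadimi & Lan, 2013). If the mini-batches are fresh samples, $\mathcal L$ is the expected mini-batch risk.

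Discarding every imputed sample would also be safe. The last theorem shows that the algorithm solves (1) and retains consistent imputations.

**Theorem 3.8.** *Assume the conditions of Theorem 3.7(i). Let the imputations be fixed, let each $\ell_i$ be convex, $\beta$-smooth and bounded below, and let $\eta\le1/(\beta(1+B))$.*

*(i) If $\mathcal L$ has bounded sublevel sets, every limit point of $(w^t,\phi^t)$ is a global solution of (1).*

*(ii) Suppose that $\mathcal L,\ell_1,\dots,\ell_n$ have a common minimizer within distance $R$ of $w^0$. Let $g_i(\phi^0)\ge2\gamma$ for all $i$, where $0<\gamma\le1$, and let $5\kappa\beta B^2R^2\le\gamma^2$. Then every weight stays at least $\gamma$, and $w^t$ converges to a common minimizer.*

Part (i) does not require the unique lower-level minimizer assumed by Tang & Liu (2022). In part (ii), training on complete data would remain at the pretrained minimizer, whereas Algorithm 1 moves to one that also fits the imputed samples.

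## 4. Examples

The following examples are exact calculations. We report no numerical experiments.

**A trap under the spectral contrastive loss.** Take two scalar views with features $w\,\xi(x^1)$ and $x^2$, where $\xi$ is a frozen backbone. The assignment head is also frozen, so only the spectral contrastive term (HaoChen et al., 2021) depends on $w$. The complete data consist of $k$ copies each of two samples with $(\xi(x^1),x^2)=\pm(1,1)$. Up to a constant, $\mathcal L(w)=w^2-2w$.

For almost every sigmoid network with one hidden layer, the construction in Appendix A.3 works along the line $x^2=1$. It gives six first views and numbers $c_1,\dots,c_6$. Let these samples lack their second view, and let their backbone values be $\xi_i>0$. While $w>0$, their $k$ nearest complete neighbors in normalized features are the positive samples. Each imputed view is therefore $1$, and $\ell_i(w)=\xi_i^2w^2-2\xi_iw$.

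At $w_*=1+\delta$, condition (8) of Appendix A.3 reads $\xi_i(w_*\xi_i-1)=-\delta c_i$. For small $\delta>0$ this has a root $\xi_i$ near $1$. With these values, the proof of Theorem 3.5(iii) shows that the iterates start at the optimum $w=1$, remain in $[1,1+2\delta]$, and converge to $1+\delta$.

With the same $\kappa$, a bounded $\Theta$ and a small enough $\eta$, Algorithm 1 converges to $w=1$. This follows from Theorem 3.7(i), taking for $G$ a gradient bound on the sublevel set $\{\mathcal L-\min\mathcal L\le\mathcal E_0\}$, which the iterates never leave.

**Cycles without harmful fixed points.** Let $\mathcal X=\{x_1,x_2\}\subset\mathbb R^2$ consist of linearly independent, non-orthogonal vectors, and let $g=\sigma(\phi^\top x)$ with the sigmoid $\sigma$. At an equilibrium of (3), the alignments $\langle\nabla\mathcal L,\nabla\ell_i\rangle$ sum to zero for each input. Hence $0=\langle\nabla\mathcal L,\dot w\rangle=-\|\nabla\mathcal L\|^2$, and no equilibrium is harmful.

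Here $\mathcal R=\mathbb R^2$, and a potential would have derivative $1+e^{\phi^\top x_i}$ in direction $x_i$. Its mixed derivatives $x_1^\top x_2\,e^{\phi^\top x_1}$ and $x_1^\top x_2\,e^{\phi^\top x_2}$ would disagree. By Theorem 3.3, harmful cycles exist, although the network can represent every pair of weights in $(0,1)^2$.

## 5. Conclusion

In the small-step limit, the one-step bi-level scheme of DSIMVC is safe exactly when its weighting network has a potential that is bounded below. The standard sigmoid network can be trapped, and a learned gain supplies the missing potential. Our counterexamples are worst-case constructions that depend on the initialization. We prove that the six-sample trap is attracting, but make no such claim for the general cycles. The results concern clustering risk under gradient steps, and extending them to adaptive optimizers such as Adam remains open.

## References

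Agrachev, A. and Sachkov, Y. *Control Theory from the Geometric Viewpoint*. Springer, 2004.

arXiv:2510.12209. Revisiting meta-learning with noisy labels: Reweighting dynamics and theoretical guarantees.

arXiv:2612.50600. Beyond homogeneity: A classification of conservation laws in neural networks.

Chu, Y.-C., Gao, W., Ye, Y., and Udell, M. Provable and practical online learning rate adaptation with hypergradient descent. arXiv:2502.11229, 2025.

Du, S. S., Hu, W., and Lee, J. D. Algorithmic regularization in learning deep homogeneous models: Layers are automatically balanced. In *NeurIPS*, 2018a.

Du, Y., Czarnecki, W. M., Jayakumar, S. M., et al. Adapting auxiliary losses using gradient similarity. arXiv:1812.02224, 2018b.

Du, Z., Zhao, J., and Li, B. A. On the difficulty of learning a meta-network for training data selection. arXiv:2606.00571, 2026.

Ghadimi, S. and Lan, G. Stochastic first- and zeroth-order methods for nonconvex stochastic programming. *SIAM Journal on Optimization*, 23(4), 2013.

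Guo, L.-Z., Zhang, Z.-Y., Jiang, Y., Li, Y.-F., and Zhou, Z.-H. Safe deep semi-supervised learning for unseen-class unlabeled data. In *ICML*, 2020.

HaoChen, J. Z., Wei, C., Gaidon, A., and Ma, T. Provable guarantees for self-supervised deep learning with spectral contrastive loss. In *NeurIPS*, 2021.

Hill, D. J. and Moylan, P. J. Dissipative dynamical systems: Basic input-output and state properties. *Journal of the Franklin Institute*, 309(5), 1980.

Hsieh, Y.-G., Thornton, J., Ndiaye, E., et al. Careful with that scalpel: Improving gradient surgery with an EMA. arXiv:2402.02998, 2024.

Ivanova, A. and Ablin, P. A challenge in reweighting data with bilevel optimization. arXiv:2310.17386, 2023.

Ji, K., Liu, M., Liang, Y., and Ying, L. Will bilevel optimizers benefit from loops. In *NeurIPS*, 2022.

Lin, X., Baweja, H., Kantor, G., and Held, D. Adaptive auxiliary task weighting for reinforcement learning. In *NeurIPS*, 2019.

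Lin, Y., Gou, Y., Liu, Z., et al. Completer: Incomplete multi-view clustering via contrastive prediction. In *CVPR*, 2021.

Liu, X., Zhu, X., Li, M., et al. Multiple kernel k-means with incomplete kernels. *IEEE TPAMI*, 42(5), 2020.

Marcotte, S., Gribonval, R., and Peyré, G. Abide by the law and follow the flow: Conservation laws for gradient flows. In *NeurIPS*, 2023.

Nesterov, Y. *Introductory Lectures on Convex Optimization*. Kluwer, 2004.

Parks, P. C. Liapunov redesign of model reference adaptive control systems. *IEEE Transactions on Automatic Control*, 11(3), 1966.

Ren, M., Zeng, W., Yang, B., and Urtasun, R. Learning to reweight examples for robust deep learning. In *ICML*, 2018.

Shu, J., Xie, Q., Yi, L., et al. Meta-weight-net: Learning an explicit mapping for sample weighting. In *NeurIPS*, 2019.

Sussmann, H. J. Orbits of families of vector fields and integrability of distributions. *Transactions of the AMS*, 180, 1973.

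Tang, H. and Liu, Y. Deep safe incomplete multi-view clustering: Theorem and algorithm. In *ICML*, 2022.

Willems, J. C. Dissipative dynamical systems, Part I: General theory. *Archive for Rational Mechanics and Analysis*, 45, 1972.

## A. Proofs

### A.1. Proof of Theorem 3.3

A *path* is a finite list of legs $(x_i,\tau_i)$. Leg $i$ follows $\nabla g_i=\nabla g(x_i;\cdot)$ for the signed time $\tau_i$, starting where the previous leg ended. The *work* of the path is $W=\sum_i\int_0^{\tau_i}g_i$, with each integral taken along its leg. Reversing a path negates its work.

Since $g_i\ge0$, every zero of $g_i$ is a zero of $\nabla g_i$. A leg that starts at such a zero neither moves nor does work, and we always discard it. On every other leg, $g_i>0$ throughout, by uniqueness of solutions.

We use the orbit theorem in the following form (Sussmann, 1973; Agrachev & Sachkov, 2004, Theorem 5.1 and its proof). *The set reachable by paths from a point is an immersed submanifold, to which the fields are tangent. Near each of its points, it is parametrized by the endpoint of a path with fixed fields, in which some durations serve as coordinates and the others are fixed.*

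**Lemma A.1.** *A potential exists if and only if every loop at $\phi^0$ has zero work. In that case, a path from $\phi^0$ to $\phi$ has work $V(\phi)-V(\phi^0)$.*

*Proof.* If $V$ exists, integrate (4) along each leg. Conversely, if all loops have zero work, define $V(\phi)$ as the work of any path from $\phi^0$ to $\phi$. Work depends smoothly on the durations, so $V$ is smooth in the coordinates above. Appending one leg and differentiating in its duration gives (4). ∎

The next lemma makes the training process follow a prescribed path. Its instances have fixed imputations, $\mathcal L=\frac12\|w\|^2$ on $\mathbb R^2$, and smooth compactly supported $\ell_i$.

**Lemma A.2.** *Consider a path from $\phi^0$ with $n\ge1$ legs and work $W$.*

*(a) For every $\varepsilon>0$, some instance has a solution from $\phi^0$ with $\mathcal L(w(T))-\mathcal L(w(0))\ge-W/\kappa-\varepsilon$.*

*(b) Suppose that the path is a loop, $W<0$, and $\mathbf g=(g_1,\dots,g_n)$ takes two linearly independent values on it. Then for every $M$, some instance has a periodic solution through $\phi^0$ with $\mathcal L\ge M$ throughout.*

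*Proof.* Divide $[0,T]$ into $n$ equal intervals. Choose a smooth function $\alpha_i$ of constant sign, supported inside the $i$-th interval, with integral $\tau_i$. The solution of $\dot\phi=\sum_i\alpha_i\nabla g_i$ traverses the path, and $\mathbf g(t)\ne0$ along it. Put $P=\sum_i\alpha_ig_i$. Then $\int_0^TP=W$, and $A=\int_0^T|P|$ does not depend on $T$.

Suppose that $y(t)>0$ solves $\dot y=-2y-P/\kappa$. For $\omega>0$, set

$$\rho=\sqrt{2y},\qquad w(t)=\rho(t)(\cos\omega t,\sin\omega t),\qquad f=-\|\dot w\|^2-\dot y.$$

Thus $\mathcal L(w(t))=y(t)$. Let $m(t)\in\mathbb R^n$ be smooth with $\langle\mathbf g,m\rangle=f$. At the point with polar coordinates $(r,\omega t)$, define

$$\ell_i=n\chi(r)\left[\int_0^tm_i+\frac{\alpha_i(t)}{\kappa\rho(t)}\big(r-\rho(t)\big)\right], \tag{7}$$

where $\chi\in C_c^\infty(0,\infty)$ equals $1$ near the range of $\rho$. Differentiating radially and along the curve gives, at $w(t)$,

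$$\langle w,\nabla\ell_i\rangle=n\alpha_i/\kappa,\qquad\langle\dot w,\nabla\ell_i\rangle=nm_i.$$

The first identity yields the equation for $\phi$ in (3). The residual $e=\dot w+w+\frac1n\sum_ig_i\nabla\ell_i$ of the equation for $w$ satisfies

$$\langle e,w\rangle=\dot y+2y+P/\kappa=0,\qquad\langle e,\dot w\rangle=\|\dot w\|^2+\dot y+f=0.$$

Since $w$ and $\dot w$ span $\mathbb R^2$, we get $e=0$. It remains to choose $y$, $\omega$ and $m$ so that (7) defines smooth functions on the plane.

(a) Take $\omega=\pi/T$, $m=f\mathbf g/\|\mathbf g\|^2$ and $y(0)=1+2A/\kappa$. For small $T$ we have $y(t)\ge e^{-2T}y(0)-A/\kappa>0$. The bracket in (7) is affine in $r$, and its two coefficients extend smoothly from the half circle to the circle. As $T\to0$, $y(T)-y(0)\to-W/\kappa$.

(b) Take $\omega=2\pi/T$ and extend $\phi$ and $\alpha_i$ periodically. The periodic solution for $y$ is

$$y(t)=\frac{-1}{\kappa(1-e^{-2T})}\int_{t-T}^te^{-2(t-s)}P(s)\,ds\ \ge\ \frac{|W|-2TA}{\kappa(1-e^{-2T})},$$

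which is positive and exceeds $M$ for small $T$. The functions (7) are smooth and single-valued if $m$ is periodic and $\int_0^Tm=0$.

Let $Q(t)$ be the orthogonal projection onto $\mathbf g(t)^\perp$. The matrix $\int_0^TQ$ is positive definite, because a nonzero null vector would be parallel to every $\mathbf g(t)$. Hence there is $c\in\mathbb R^n$ for which $m=f\mathbf g/\|\mathbf g\|^2+Qc$ has integral zero. This $m$ is periodic and satisfies $\langle\mathbf g,m\rangle=f$. ∎

*Proof of Theorem 3.3.* (i) The velocity $\dot\phi$ is a piecewise continuous combination of fields tangent to every orbit. By local existence within an orbit and uniqueness, $\phi(t)$ is a piecewise $C^1$ curve in $\mathcal R$. By (3) and (4),

$$\frac1\kappa\frac{dV}{dt}=\frac1n\sum_ig_i\langle\nabla\mathcal L,\nabla\ell_i\rangle=-\frac{d\mathcal L}{dt}-\|\nabla\mathcal L\|^2.$$

This proves (6), which excludes harmful cycles and gives the upper bound on $\mathrm{Harm}$. Lemmas A.1 and A.2(a) give the matching lower bound with fixed imputations.

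(ii) By Lemma A.1 and reversal, some loop has $W<0$. Repeating it and applying Lemma A.2(a) shows that $\mathrm{Harm}(\phi^0)=\infty$. Let $\mathcal R'$ be the set reachable from $\phi^0$ using only the $n$ fields of this loop.

Suppose first that $\mathbf g$ takes a value on $\mathcal R'$ that is linearly independent of $\mathbf g(\phi^0)$. Append a path to that point, followed by its reverse. The work is unchanged, and Lemma A.2(b) applies.

Otherwise, there is a unit vector $v$ such that $\mathbf g=\lambda v$ on $\mathcal R'$, where $\lambda=\langle v,\mathbf g\rangle$. For $c\perp v$, the function $\langle c,\mathbf g\rangle$ vanishes on $\mathcal R'$, and so does its derivative along each $\nabla g_j$. Therefore $\|\sum_ic_i\nabla g_i\|^2=0$ on $\mathcal R'$, which gives $\nabla g_i=v_i\nabla\lambda$ there.

The loop thus follows one gradient curve of $\lambda$ for the net time $\tau=\sum_iv_i\tau_i$, and $W=\int_0^\tau\lambda$. Since $W\ne0$, we have $\tau\ne0$. A gradient curve that returns to its start is constant, so $\nabla g_1(\phi^0)=0$, while $g_1(\phi^0)>0$. Choose $w_*$ with $\mathcal L(w_*)\ge M$, and use the single sample $x_1$ with a loss satisfying $\nabla\ell_1(w_*)=-w_*/g_1(\phi^0)$. Then $(w_*,\phi^0)$ is a constant solution. ∎

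### A.2. Proof of Corollary 3.4

Each of the three activations satisfies $\sigma\ge\sigma'>0$. By the growth condition, the flow of $-\nabla h(x;\cdot)$ exists for all time. Following it for time $S$ is a reparametrized leg, with work $-\int_0^S\sigma/\sigma'\le-S$. Apply Lemma A.2(a) and let $S\to\infty$. ∎

### A.3. Proof of Theorem 3.5

(i) We have $\langle\nabla V,\nabla g\rangle=\sigma'(h)(\mu+\nu h)=g$. At a fixed point, $\nabla F_\phi(w)=0$ and $\sum_i\langle\nabla\mathcal L,\nabla\ell_i\rangle\nabla g_i=0$. Pairing the second equation with $\nabla V$ and using the first gives $\|\nabla\mathcal L\|^2=0$.

**Choice of samples for (ii) and (iii).** Choose a direction $e$ with $\partial_eh(x_0;\bar\phi)\neq0$. For small $|s|$ and $\phi$ near $\bar\phi$, the activation pattern is constant, so

$$h(x_0+se;\phi)=Z_1(\phi)+sZ_2(\phi)$$

for a polynomial map $Z=(Z_1,Z_2)$. Its Jacobian $D$ at $\bar\phi$ has rank two. Indeed, $\partial_bZ=(1,0)$, while $Z_2$ is linear in $\mathbf a$ and nonzero at $\bar\phi$.

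For samples $\tilde x_i=x_0+s_ie$ and numbers $c_i$, put

$$U(\phi)=\frac1n\sum_ic_ig_i(\phi)=u(Z(\phi)),\qquad u(z)=\frac1n\sum_ic_i\sigma(z_1+s_iz_2).$$

At $z=Z(\bar\phi)$, the value and the first and second derivatives of $\sigma(z_1+sz_2)$ are the following functions of $s$:

$$\sigma,\quad\sigma',\quad s\sigma',\quad\sigma'',\quad s\sigma'',\quad s^2\sigma'',$$

where $\sigma$ and its derivatives are evaluated at $\zeta=z_0+sZ_2(\bar\phi)$. In case (ii) we need only the first three, and they are linearly independent by hypothesis.

For the sigmoid, all six are independent. After division by $\sigma'$, a linear relation has the form

$$a(1+e^\zeta)+q_1(s)+q_2(s)\frac{1-e^\zeta}{1+e^\zeta}=0$$

with polynomials $q_1,q_2$. Equivalently, $ae^{2\zeta}+(2a+q_1-q_2)e^\zeta+(a+q_1+q_2)=0$. Distinct exponentials are independent over polynomials, so $a=0$ and $q_1=q_2=0$.

Any $n$ independent functions have an invertible evaluation matrix at some $n$ points. We can therefore choose three samples and coefficients so that $u=1$ and $\nabla u=0$ at $Z(\bar\phi)$. For the sigmoid, six samples also give $\nabla^2u=I$ there.

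**Choice of losses.** Let $\mathcal L$ and $\ell_i$ be any strongly convex quadratics on $\mathbb R$ such that, at some $w_*$,

$$p:=\mathcal L'(w_*)\ne0,\qquad\ell_i'(w_*)=-pc_i. \tag{8}$$

For the theorem, take $w_*=\sqrt{2M}$, $\mathcal L=w^2/2$ and $\ell_i=\frac12(w-(1+c_i)w_*)^2$.

Put $\epsilon=w-w_*$ and $H(\phi)=F_\phi''$. Then $F_\phi'(w)=H\epsilon+p(1-U)$. Marking the next iterate with $+$, we can write (2) as

$$\phi^+=\phi+\kappa\eta\,\mathcal L'(\hat w)\,(\epsilon\nabla H-p\nabla U),\qquad\epsilon^+=(1-\eta H(\phi^+))\epsilon+\eta p\,(U(\phi^+)-1).$$

Hence $(w_*,\bar\phi)$ is a fixed point, which proves (ii).

**Attraction.** For the sigmoid, $h_0:=\mathcal L''\le H\le h_1$ for a constant $h_1$. Let $\eta\le\eta_0=1/h_1$, and write $z=Z(\phi)-Z(\bar\phi)$. Initially $|\epsilon^0|=|p|/h_0$. Assume inductively that

$$|\epsilon|\le|\epsilon^0|,\qquad\|\phi-\bar\phi\|\le r.$$

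We first choose $r$ small, and then $\kappa_0$ small in terms of $r$. The constants below do not depend on $r$, $\eta$ or $\kappa$.

By the choice of $u$,

$$U-1=O(\|z\|^2),\qquad\nabla U=D^\top z+O(r\|z\|),\qquad\mathcal L'(\hat w)=p+O(|\epsilon|+\|z\|^2).$$

Consequently,

$$\phi^+-\phi=-\kappa\eta\big[p^2D^\top z+O(r\|z\|+|\epsilon|)\big].$$

This has norm at most $r$ for small $\kappa_0$, so $z^+=z+(D+O(r))(\phi^+-\phi)$ and $\|z^+\|=O(r)$. Since $DD^\top$ is positive definite, there are $c,C>0$ such that

$$\|z^+\|\le(1-c\kappa\eta)\|z\|+C\kappa\eta|\epsilon|,\qquad|\epsilon^+|\le(1-\eta h_0)|\epsilon|+C\eta r\|z^+\|.$$

For small $r$, the second inequality preserves $|\epsilon|\le|\epsilon^0|$.

Let $N=\|z\|+3C\kappa|\epsilon|/h_0$. If $3C^2r/h_0\le c/2$ and $c\kappa\eta\le1$, the two inequalities give

$$N^+\le N-\kappa\eta\big(\tfrac c2\|z\|+C|\epsilon|\big). \tag{9}$$

It follows that $\|\phi^+-\phi\|\le C'(N-N^+)$ for a constant $C'$. The total distance traveled by $\phi$ is thus at most $C'N^0$. Choose $\mathcal U$ and $\kappa_0$ so that $\|\phi^0-\bar\phi\|+C'N^0\le r$, which closes the induction. Summing (9) gives $\sum_t|\epsilon^t|<\infty$, so $w^t\to w_*$. ∎

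### A.4. Proof of Theorem 3.7

Fix a step and drop its index. Write

$$p=\nabla\mathcal L(w),\quad v_i=\nabla\ell_i(w),\quad u=\frac1n\sum_ig_i(\phi)v_i,\quad J=\frac1n\sum_iv_i\nabla g_i(\phi)^\top,\quad\varrho=\kappa\eta^2\Gamma^2.$$

Then $\|u\|,\|J\|\le\Gamma$, the vector $u$ is $\Gamma$-Lipschitz in $\phi$, and (4) gives $J\nabla V=u$. Let $\hat p$ be the gradient at $\hat w=\hat w(\phi)$ of the complete-data loss used in this step. Since $\phi^+=\Pi(\phi+\kappa\eta J^\top\hat p)$, Assumption 3.6 yields

$$\frac{V(\phi^+)-V(\phi)}\kappa\le\eta\langle u,\hat p\rangle+\frac\varrho2\|\hat p\|^2,\qquad\|w^+-\hat w\|\le\varrho\|\hat p\|. \tag{10}$$

(i) Smoothness and $\beta\varrho\le1$ give $\mathcal L(w^+)\le\mathcal L(\hat w)+\frac32\varrho\|\hat p\|^2$. Since $\mathcal L$ is convex and $\eta\le1/\beta$, Theorem 2.1.5 of Nesterov (2004) gives

$$\mathcal L(y)\ge\mathcal L(x)+\langle\nabla\mathcal L(x),y-x\rangle+\tfrac\eta2\|\nabla\mathcal L(y)-\nabla\mathcal L(x)\|^2.$$

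Let $\bar w=w-\eta p=\hat w+\eta u$ and $\bar p=\nabla\mathcal L(\bar w)$. Applying the inequality to $(x,y)=(\hat w,\bar w)$ and to $(\bar w,w)$, we obtain

$$\mathcal L(\hat w)+\eta\langle u,\hat p\rangle\le\mathcal L(w)-\tfrac\eta2\big(\|p\|^2+\|\bar p\|^2+\|\hat p-\bar p\|^2\big)\le\mathcal L(w)-\tfrac\eta2\|p\|^2-\tfrac\eta4\|\hat p\|^2.$$

Together with (10) and $2\varrho\le\eta/8$, this gives

$$\mathcal E^+\le\mathcal E-\tfrac\eta2\|p\|^2-\tfrac\eta8\|\hat p\|^2. \tag{11}$$

Thus $\nabla\mathcal L(w^t)\to0$, and $w^t$ stays in a sublevel set. If that set is bounded, convexity gives $\mathcal L(w^t)\to\min\mathcal L$.

(ii) Let $q=\nabla\mathcal L_t(w)$ and $m=\|q\|+\Gamma$. Both $\hat w$ and $w^+$ lie within $\eta m$ of $w$. Hence $\|\hat p-q\|\le\beta\eta m$ and $\|\hat p\|\le2m$. By (10) and smoothness,

$$\frac{V(\phi^+)-V(\phi)}\kappa\le\eta\langle u,q\rangle+(\beta\eta^2+2\varrho)m^2,$$

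$$\mathcal L(w^+)-\mathcal L(w)\le-\eta\langle p,q+u\rangle+\varrho(\|p\|^2+m^2)+\tfrac\beta2\eta^2m^2.$$

Condition on the past and the current imputations. Then $u$ is determined and $\mathbb Eq=p$, so the terms containing $u$ cancel. Also, $\mathbb Em^2\le2(\|p\|^2+\varsigma^2+\Gamma^2)$. Adding the two inequalities gives

$$\mathbb E\,\mathcal E^+\le\mathcal E-\eta\|p\|^2+\beta'\eta^2(\|p\|^2+\varsigma^2+\Gamma^2).$$

Use $\beta'\eta\le1/2$, sum over $t<T$, and note that $\mathcal E_T\ge0$. ∎

### A.5. Proof of Theorem 3.8

(i) After adding constants, we may assume $\ell_i\ge0$. For $\phi\in\Phi$, the minimizers of $F_\phi$ then lie in the compact set $\{\mathcal L\le\mathcal L(w^0)+B\max_i\ell_i(w^0)\}$. Let a ball of diameter $R_0$ contain this set and all the iterates. Define

$$\delta_t=F_{\phi^t}(w^t)-\min F_{\phi^t},\qquad\delta_t'=F_{\phi^{t+1}}(w^t)-\min F_{\phi^{t+1}}.$$

By (11), $\hat p\to0$, so $\phi^{t+1}-\phi^t\to0$. Hence $F_{\phi^{t+1}}-F_{\phi^t}\to0$ uniformly on the ball, and $\delta_t'=\delta_t+o(1)$.

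The point $w^{t+1}$ is a gradient step on the convex, $(1/\eta)$-smooth function $F_{\phi^{t+1}}$, whose gradient at $w^t$ has norm at least $\delta_t'/R_0$. Therefore

$$\delta_{t+1}\le\delta_t'-\frac{\eta(\delta_t')^2}{2R_0^2}.$$

Fix $\varepsilon>0$. For large $t$, the gap falls by a fixed amount whenever $\delta_t\ge\varepsilon$, and otherwise $\delta_{t+1}\le2\varepsilon$. Thus $\delta_t\to0$. At any limit point $(w,\phi)$, the model $w$ minimizes $F_\phi$. It also minimizes $\mathcal L$ by Theorem 3.7(i), so the pair solves (1).

(ii) We keep the notation of A.4 and set

$$S_t=\|p\|^2+\frac1n\sum_ig_i(\phi^{t+1})\|v_i\|^2,\qquad\bar v^2=\frac1n\sum_i\|v_i\|^2.$$

Let $w^\circ$ be any common minimizer. Cocoercivity gives $\langle\nabla F_{\phi^+}(w),w-w^\circ\rangle\ge S_t/\beta$, and Cauchy–Schwarz gives $\|\nabla F_{\phi^+}(w)\|^2\le(1+B)S_t$. Hence

$$\|w^+-w^\circ\|^2\le\|w-w^\circ\|^2-\eta S_t/\beta. \tag{12}$$

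It follows that $\eta\sum_tS_t\le\beta R^2$, and that $\|p\|,\bar v\le\beta R$ at every step. Since $\|J\|\le B\bar v$ and $\|\hat p\|\le2\|p\|+\bar v$,

$$\|\phi^+-\phi\|\le\kappa\eta B(\|p\|^2+2\bar v^2).$$

The right side is always at most $3\kappa B\beta R^2$. It is also at most $2\kappa\eta BS_t/\gamma$ if all weights at time $t+1$ are at least $\gamma$.

Suppose that all weights are at least $\gamma$ through time $t$. Use the first bound for step $t$ and the second for the earlier steps. Then

$$\|\phi^{t+1}-\phi^0\|\le5\kappa B\beta R^2/\gamma\le\gamma/B,$$

so the weights are at least $\gamma$ at time $t+1$. By induction this holds at all times.

Since $S_t\to0$, the gradients $p$ and $v_i$ tend to zero. Every cluster point of the bounded sequence $w^t$ is thus a common minimizer. Applying (12) to one such point shows that the whole sequence converges to it. ∎
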